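# A Dichotomy for Branching Properties on Petri Nets with Transits under Invariant Assumptions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Petri nets with transits separate the control of a concurrent system from its data flow, and Flow-CTL\* states branching requirements on that flow. The model checking procedure of Finkbeiner, Gieseking, Hecking-Harbusch, and Olderog uses Büchi automata whose size bound is exponential in the net, even for a fixed formula. We determine for which formulas this exponential can be avoided. We consider safe nets and let path quantifiers range over the flow chains that satisfy an invariant supplied with the net. Every CTL\* formula then falls into one of two classes, and it is decidable which. If the formula is universal and has counterexamples with boundedly many branches, polynomial automata exist, and model checking is in NL given the reachability graph. Otherwise, automata need $2^{\Omega(n)}$ states on some nets with $n$ nodes, and model checking under weak fairness is PSPACE-complete, already for nets with three transitions and one reachable marking. Without the invariant, the NL/PSPACE dichotomy still holds for next-free ACTL\*, but there is an ACTL formula that needs exponential automata and can nevertheless be checked in polynomial time.

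## 1 Introduction

In a *Petri net with transits* [9], tokens describe the control of a system and transits describe how data moves when a transition fires. The logic *Flow-CTL\** [10] selects runs by an LTL formula and checks the data flow of each selected run against CTL\* formulas. Its motivating application is physical access control: the data are people, the control opens and closes doors, and a flow tree records where one person can go.

In this application, requirements are instances of a few short patterns, while the building can be large. The relevant cost is therefore the cost in the net for a fixed formula. For linear requirements, it suffices to follow one flow chain, which multiplies the state space by a polynomial [9]. For branching requirements, the procedure of [10] builds a Büchi automaton with an exponential size bound in the net. We ask which requirements make this exponential necessary.

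We answer the question for all CTL\* formulas under *invariant assumptions*. The input marks some places and transitions as admissible, and path quantifiers ignore chains that leave the admissible part. For example, one may ignore chains that set off an alarm, or chains that end. Such assumptions are expressible in Flow-CTL\* itself.

Call a formula *narrow* if it is universal and each violation in a finite Kripke structure has a finite witness with a bounded number of branches. Narrow formulas have polynomial automata and can be checked in NL, given the reachability graph. Every other formula needs exponential automata and is PSPACE-complete under weak fairness. The bound on automata is unconditional. Both lower bounds use nets with a single reachable marking, so the cost comes from the data flow alone. Narrowness is decidable.

The proof has three steps. First, we show that a narrow formula can be checked by following boundedly many chains at a time. Second, we show that a universal formula that is not narrow has counterexamples shaped like combs with arbitrarily many indispensable teeth. Third, we let each tooth simulate a finite automaton on the common run. A similar net handles the formulas that are not universal.

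We also study specifications without the invariant. There, narrowness still separates NL from PSPACE-completeness for next-free ACTL\* and for all access control patterns of [10]. It does not do so for all formulas, unless P = PSPACE: we give an ACTL formula that has no small automata but has a polynomial-time algorithm.

Section 2 gives an example. Section 3 fixes the model, Sect. 4 defines narrow formulas, and Sect. 5 classifies standard patterns. Section 6 contains the results. Sections 7 and 8 discuss related work and conclude. The appendix contains the proofs.

## 2 Motivating Example

Consider two requirements on a person in a building:
$$\varphi_{\mathrm{safe}}=\mathbf{AF}\,\mathbf{AG}\,\mathit{safe},\qquad \varphi_{\mathrm{vault}}=\mathbf A\big((\mathit{check}\wedge\mathbf{AF}\,\mathit{guard})\ \mathbf R\ \neg\mathit{vault}\big).$$
The first says that unsafe rooms eventually become inaccessible. The second says that the vault is entered only after a checkpoint from which meeting a guard is unavoidable. Both are ACTL formulas with two nested path quantifiers.

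A violation of $\varphi_{\mathrm{safe}}$ is a walk along which an unsafe room always remains accessible. It is enough to verify accessibility infinitely often. An automaton can thus follow the walk and one detour at a time, although the formula has no LTL equivalent [4].

A violation of $\varphi_{\mathrm{vault}}$ is a walk to the vault together with an unguarded escape route from *every* checkpoint on the way. Take a corridor of $m$ checkpoints, each followed by a guard and each with a door to an unguarded yard. Every witness branches $m$ times. If the doors change over time, a single run must keep all $m$ escape routes open. Each route can impose its own regular condition on that run, which makes the search for a violation PSPACE-hard.

## 3 Petri Nets with Transits and Flow-CTL\*

### 3.1 Flow Structures

A safe *Petri net with transits* $\mathcal N$ is a safe Petri net with places $P$ and transitions $T$, together with a relation $\Upsilon(t)\subseteq(\mathit{pre}(t)\cup\{\rhd\})\times\mathit{post}(t)$ for each $t\in T$. A transit $(p,q)$ moves the data in $p$ to $q$, and $(\rhd,q)$ starts a new flow in $q$. We write $|\mathcal N|=|P|+|T|$.

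Finite firing sequences are padded to infinite ones with an idle letter $\iota$, which has empty preset and postset. A letter $t$ *avoids* $p$ if $p\notin\mathit{pre}(t)$. It *drops* $p$ if $p\in\mathit{pre}(t)$ and $\Upsilon(t)$ has no transit from $p$.

To use one formula on many nets, we let a *valuation* $\nu$ assign a subset of $P\cup T$ to each proposition. The proposition abbreviates the disjunction of that set. Let $\lambda(p)$ be the set of propositions whose value contains $p$, and $\lambda(t,p)$ the set of those whose value contains $t$ or $p$.

The *flow structure* of a word $w=w_1w_2\cdots\in(T\cup\{\iota\})^\omega$ has two kinds of states:

- a state $(i,p)$ labeled $\lambda(w_i,p)$, for each $i$ and $p\in\mathit{post}(w_i)$;
- a *terminal* state $\bar p$ labeled $\lambda(p)$, with a self-loop, for each $p\in P$.

Let $j>i$ be least with $p\in\mathit{pre}(w_j)$. The successors of $(i,p)$ are the states $(j,q)$ with $(p,q)\in\Upsilon(w_j)$. If there is no such $j$ or no such $q$, the only successor is $\bar p$. The *roots* are the states $(i,p)$ with $(\rhd,p)\in\Upsilon(w_i)$.

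For a firing sequence, the paths from roots are the flow chains of the run it covers, with the stuttering convention of [10]. The flow formula $\mathbb A\,\varphi$ holds if all roots satisfy the CTL\* formula $\varphi$.

### 3.2 Specifications with a Fixed Formula

Let $\mathit{ok}$ be a proposition that does not occur in $\varphi$. Treating $\mathbf A$ as $\neg\mathbf E\neg$, obtain $\varphi^{\mathit{ok}}$ by replacing every $\mathbf E\theta$ with $\mathbf E(\mathbf G\,\mathit{ok}\wedge\theta)$. Put
$$\hat\varphi\;=\;\mathbf{EG}\,\mathit{ok}\rightarrow\varphi^{\mathit{ok}}.$$
The *ok-part* at a root is the substructure of all states on paths from that root that satisfy $\mathbf G\,\mathit{ok}$. Thus $\hat\varphi$ says that the ok-part is empty or satisfies $\varphi$. An instance is *plain* if $\nu(\mathit{ok})=P$, in which case $\hat\varphi$ is equivalent to $\varphi$.

Fix $\varphi$ and an LTL formula $\alpha$, which is evaluated on the markings and transitions of a firing sequence. The problem $\mathrm{MC}(\alpha,\varphi)$ is:

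> Given a safe net $\mathcal N$ with transits, its reachability graph, and a valuation $\nu$, decide whether every firing sequence satisfies $\alpha\rightarrow\mathbb A\,\hat\varphi$.

We include the reachability graph in the input to separate the cost of the data flow from the usual state explosion of the control.

Let $V_\varphi$ be the set of words whose flow structure has a root violating $\hat\varphi$. A *checker* for $\varphi$ on $(\mathcal N,\nu)$ is a nondeterministic Büchi automaton that accepts a firing sequence iff it lies in $V_\varphi$. In [10], the Büchi automaton and the subnet that drives it serve this purpose.

## 4 Narrow Formulas

From now on, a Kripke structure has one root, all its states are reachable, and each state has a successor. It may be infinite. A *counterexample* is a Kripke structure violating $\varphi$. We write $H\le K$ if there is a *homomorphism* from $H$ to $K$, that is, a map that preserves the root, the edges, and the truth values of the propositions of $\varphi$. The *branching number* of a finite structure is
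$$\beta(H)=\sum_{x\in H}(\mathrm{outdegree}(x)-1).$$
So $\beta(H)=0$ iff $H$ is a lasso.

**Definition 1 (Narrow Formula).** A CTL\* formula $\varphi$ is *universal* if $H\le K$ and $H\not\models\varphi$ imply $K\not\models\varphi$. It is *narrow* if it is universal and there is a $k$ such that every finite counterexample $K$ has a finite counterexample $H\le K$ with $\beta(H)\le k$.

The fragment ACTL\* consists of the formulas whose negation normal form has no $\mathbf E$. These formulas are universal [12], but our definition is semantic.

**Lemma 1 (Deciding Universality).** *It is decidable whether $\varphi$ is universal. If it is not, some finite $K\models\varphi$ has a substructure $H\not\models\varphi$ with the same root.*

## 5 Example Specifications

The table lists the patterns of [10], with propositions as parameters, and the formulas of Sect. 2. The last column follows from Theorems 1 and 2 below and holds both for all instances and for plain ones. Hardness uses weak fairness for one transition.

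| Property | Formula | Class | Complexity |
|---|---|---|---|
| Prohibition | $\mathbf{AG}\neg p$ | narrow, $k=0$ | in NL |
| Blocking | $\mathbf{AG}(p\to\mathbf{AG}\neg q)$ | narrow, $k=0$ | in NL |
| Way-pointing | $\mathbf A(p\,\mathbf R\,\neg q)$ | narrow, $k=0$ | in NL |
| Emergency | $\mathbf A((\mathbf{AG}\neg p)\,\mathbf U\,\mathbf X e)$ | narrow, $k=1$ | in NL |
| Eventual safety | $\varphi_{\mathrm{safe}}$ | narrow, $k=1$ | in NL |
| Permission | $\mathbf{EF}p$ | not universal | PSPACE-complete |
| Persistent permission | $\mathbf{AG}\,\mathbf{EF}p$ | not universal | PSPACE-complete |
| Policy update | $\mathbf{AG}(\mathit{time}\to\mathbf{EF}p)$ | not universal | PSPACE-complete |
| Guarded vault | $\varphi_{\mathrm{vault}}$ | universal, not narrow | PSPACE-complete |

The first three formulas are refuted by lassos. An emergency violation needs a lasso and at most one branch to $p$. For $\varphi_{\mathrm{safe}}$, take a lasso of states that can reach an unsafe room, and attach one such route to its cycle. The corridor of Sect. 2 shows that $\varphi_{\mathrm{vault}}$ is not narrow.

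## 6 Model Checking Fixed Formulas on Petri Nets with Transits

### 6.1 From Narrow Formulas to Small Automata

A product with an alternating automaton, as in [10, 15], gives a bound for all formulas.

**Lemma 2 (General Upper Bound).** *The language $V_\varphi$ is $\omega$-regular. For fixed $\alpha$ and $\varphi$, the problem $\mathrm{MC}(\alpha,\varphi)$ is in PSPACE.*

For a narrow formula, the checker guesses a part of the flow that occupies boundedly many places at a time. A witness with few branches need not have this form, because a branch that starts on a cycle may overlap with many of its later copies. We shorten the branches to bound this overlap.

**Lemma 3 (Size of the Checker).** *If $\varphi$ is narrow, it has checkers with $|\mathcal N|^{O(1)}$ states, and $\mathrm{MC}(\alpha,\varphi)$ is in NL for every $\alpha$.*

### 6.2 From Unbounded Branching to Combs

A *tree* is a finitely branching Kripke structure in which each node is reached by exactly one path. In an *$h$-tree*, every node has one *main* edge and at most $h$ *side* edges, and every path contains at most $h$ side edges. A *spine* is a maximal path of main edges. A *segment* is a finite, nonempty set of consecutive nodes of a spine. The *level* of a node is the number of side edges above it. Deleting a side edge also deletes the subtree below it.

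**Lemma 4 (Shape of Counterexamples).** *For universal $\varphi$, one can compute an $h\ge1$ such that every finite counterexample $K$ has an $h$-tree counterexample $\tau\le K$.*

Fix this $h$.

**Definition 2 (Comb).** A *comb* is an $h$-tree counterexample with a family of disjoint segments, all of one level, such that deleting at least one side edge from each segment always yields a tree satisfying $\varphi$. It is an *$n$-comb* if every segment of the family has at least $n$ side edges.

The family may be infinite. This covers violations that survive as long as infinitely many segments remain intact.

**Lemma 5 (Thinning).** *If $\varphi$ is universal and, for some $n$, has no $n$-comb, then $\varphi$ is narrow.*

**Lemma 6 (Size of Combs).** *For universal $\varphi$, one can compute a number $n_0$ and decide whether an $n_0$-comb exists. If one exists, then for every $m$ some $m$-comb is the unfolding of a structure $C_m$ with the following properties.*

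1. *$C_m$ has $O(m)$ states and is computable in space $O(\log m)$.*
2. *Each state determines its level, and only $O(1)$ states have a level greater than that of the segments.*
3. *Each segment is a traversal of one of a set of disjoint paths of $C_m$, which are entered only at their first states. Each such path has $m$ distinguished side edges, its* teeth, *numbered $1,\dots,m$.*

### 6.3 From Formulas to Hard Nets

Let $D_1,\dots,D_m$ be complete deterministic finite automata over an alphabet $\Gamma$, and let $\#\notin\Gamma$. A *block* of a word is a factor between two consecutive occurrences of $\#$. A word of $\Gamma^*$ is *common* if every $D_i$ accepts it.

**Lemma 7 (Encoding of Intersection).** *Suppose that $\varphi$ is not universal, or is universal and has an $n_0$-comb. From $D_1,\dots,D_m$ one can compute in logarithmic space a valuation and a net with transitions $\Gamma\cup\{\#\}$, with $O(\sum_i|D_i|)$ places, and with one reachable marking, which enables all transitions, such that:*

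- **(+)** *if $u$ is common, then $(\#u)^\omega\in V_\varphi$;*
- **(−)** *if $w\in(\Gamma\cup\{\#\})^\omega$ has infinitely many $\#$ and no common block, then $w\notin V_\varphi$.*

Set $\nu(\mathit{tick})=\{\#\}$. On these nets, $\Box\Diamond\mathit{tick}$ is exactly weak fairness for $\#$.

**Theorem 1.** *Let $\varphi$ be a CTL\* formula, interpreted under invariant assumptions on safe Petri nets with transits.*

1. *If $\varphi$ is narrow, it has checkers with $|\mathcal N|^{O(1)}$ states, and $\mathrm{MC}(\alpha,\varphi)$ is in NL for every LTL formula $\alpha$.*
2. *If $\varphi$ is not narrow, there are arbitrarily large instances on which every checker has $2^{\Omega(|\mathcal N|)}$ states. Moreover, $\mathrm{MC}(\Box\Diamond\mathit{tick},\varphi)$ is PSPACE-complete, already for nets with three transitions and one reachable marking.*

*It is decidable which case holds.*

### 6.4 Specifications without the Invariant

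The upper bounds apply to plain instances as a special case. The lower bounds use the invariant to discard a branch after its automaton has run. For next-free ACTL\*, the branch can instead stutter during the test and then imitate the spine.

**Theorem 2.** *Let $\varphi$ be a next-free ACTL\* formula that is not narrow, or one of $\mathbf{EF}p$, $\mathbf{AG}\,\mathbf{EF}p$, and $\mathbf{AG}(\mathit{time}\to\mathbf{EF}p)$. Then $\mathrm{MC}(\Box\Diamond\mathit{tick},\varphi)$ is PSPACE-complete on plain instances with three transitions and one reachable marking.*

With the next operator, a third behavior appears. Let $\gamma^+=\mathbf{EX}(c\wedge\mathbf{EX}\,b)$ and $\gamma^-=\mathbf{EX}(c\wedge\mathbf{EX}\neg b)$, and consider the ACTL formula
$$\varphi_1=\neg\Big(\mathbf E(\gamma^-\,\mathbf U\,d)\ \vee\ \mathbf{EF}(\gamma^+\wedge\mathbf{EX}\,\mathbf{EF}\,\gamma^+)\Big).$$

**Theorem 3.** *There are arbitrarily large plain instances on which every checker for $\varphi_1$ has $2^{\Omega(|\mathcal N|)}$ states. Nevertheless, $\mathrm{MC}(\alpha,\varphi_1)$ on plain instances is in P for every $\alpha$.*

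By Lemma 3, $\varphi_1$ is not narrow. Hence, unless P = PSPACE, neither the invariant in Theorem 1 nor next-freeness in Theorem 2 can be dropped.

## 7 Related Work

Petri nets with transits and the tracking of a single chain come from [9]. Flow-CTL\* comes from [10], which gives a triple-exponential procedure when the formula is part of the input. We know of no published lower bounds for fixed flow formulas. Restricting path quantifiers by a linear assumption is standard in modular verification [18].

Formulas with linear counterexamples are studied in [3, 4, 16]. Narrowness extends this notion from one path to boundedly many. Clarke, Jha, Lu, and Veith [5] construct tree-like counterexamples for syntactically universal logics. Lemma 4 obtains that shape from the semantic condition, by a saturation argument of the kind used for preservation theorems. The idempotents in Lemma 3 are used as in Büchi's complementation proof.

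Our hardness proofs start from Kozen's intersection problem [14]. A choice shared by all branches of a tree is also the source of hardness for level-synchronized tree automata [1]. What Theorem 1 adds is that, under invariant assumptions, *every* non-narrow formula supports such an encoding. Theorem 3 is modeled on the predicate $|X\cap Y|\ne1$, which de Wolf [19] used to separate quantum from classical nondeterministic communication.

## 8 Conclusion

Under invariant assumptions, the exponential dependence on the net in the automata of [10] can be removed exactly for the narrow formulas. The same decidable condition separates NL from PSPACE-completeness when the reachability graph is given. We have not optimized the degree of the polynomial or the cost of deciding narrowness. A classification of all CTL\* formulas on plain instances remains open. By Theorem 3, it will need algorithms that do not construct a checker.

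# Appendix

## A Results Used from the Literature

A path satisfies a parity condition if the largest priority seen infinitely often is even.

- **(F1)** CTL\* is invariant under bisimulation and hence under unfolding. Its satisfiability problem is decidable, and satisfiable formulas have finite models [8].
- **(F2)** Each CTL\* formula translates into monadic second-order logic (MSO). It also translates into an alternating parity automaton whose transitions are positive Boolean combinations of atoms $\Diamond q$ and $\Box q$ [6, 11]. Emptiness of alternating parity word automata is in PSPACE, by on-the-fly alternation removal [7].
- **(F3)** MSO is effectively equivalent to Büchi automata on $\omega$-words and to nondeterministic parity automata on trees of bounded degree. Emptiness is decidable. Every nonempty definable set of trees contains the unfolding of a finite graph. Two $\omega$-regular languages with the same ultimately periodic words are equal [11].
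- **(F4)** Deciding whether given deterministic finite automata over $\{0,1\}$ have a common word is PSPACE-complete [14].
- **(F5)** Next-free LTL and CTL\* are invariant under stuttering [2]. In particular, one may insert directly above each node of a tree finitely many nodes that have its label and one child each.
- **(F6)** Inclusion of unambiguous finite automata is in P [17].
- **(F7)** Let $\mathcal X$ and $\mathcal Y$ be families of subsets of $\{1,\dots,m\}$ with $|X\cap Y|\ne1$ for all $X\in\mathcal X$ and $Y\in\mathcal Y$. Then $\mathcal X\times\mathcal Y$ contains at most $2^m$ pairs of disjoint sets [13].

## B Proofs for the Dichotomy

### Deciding Universality (Lemma 1)

We show that $\varphi$ is not universal iff $\chi=\varphi\wedge\neg\hat\varphi$ is satisfiable. A model of $\chi$ satisfies $\varphi$ while its ok-part does not, so it refutes universality.

Conversely, let $f:H\to K$ be a homomorphism with $H\not\models\varphi$ and $K\models\varphi$. Take the disjoint union of $H$ and $K$, rooted in $H$. Add an edge from $x\in H$ to $y\in K$ whenever $f(x)\to y$, and let $\mathit{ok}$ hold exactly on $H$. Ignoring $\mathit{ok}$, the map $f\cup\mathrm{id}$ is a bisimulation with $K$. The ok-part is $H$, so $\chi$ holds. Both claims now follow from (F1). ∎

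### General Upper Bound (Lemma 2)

Take an alternating automaton for $\neg\hat\varphi$ as in (F2), with initial state $q_0$, transition function $\delta$, and priorities at least 2. Let $\delta(q,a)[r]$ result from $\delta(q,a)$ by replacing each atom $z$ with $(z,r)$.

We define an alternating word automaton with priorities on transitions. In state $(\Diamond q,p)$ or $(\Box q,p)$, it reads $t$ as follows.

- If $t$ avoids $p$, it stays. The priority is 0 if $\bar p$ is accepted from $q$, and 1 otherwise.
- If $t$ drops $p$, it accepts if $\bar p$ is accepted from $q$, and rejects otherwise.
- Otherwise, it takes the disjunction (for $\Diamond$) or conjunction (for $\Box$) of $\delta(q,\lambda(t,r))[r]$ over all $(p,r)\in\Upsilon(t)$, with the priority of $q$.

The initial state either stays, with priority 1, or chooses $(\rhd,r)\in\Upsilon(t)$ and continues with $\delta(q_0,\lambda(t,r))[r]$.

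Apart from waiting, the acceptance game on $w$ is that of the tree automaton on the flow structure at the chosen root. Waiting forever in $p$ has the outcome of moving to $\bar p$. So this automaton has $O(|P|)$ states and accepts $V_\varphi$. The reachability graph yields a polynomial Büchi automaton for the firing sequences satisfying $\alpha$. Emptiness of the intersection is in PSPACE by (F2). ∎

### Size of the Checker (Lemma 3)

Let $\varphi$ be narrow with bound $k$.

**The tracker.** We define a transducer with a state $*$ and states $p,p^?,p^!$ for each $p\in P$. State $p^?$ records a guess that the chain ends in $p$, and $p^!$ records that it has been dropped. On a letter $t$, the edges are:

- $*\to *$, and $p\to p$ if $t$ avoids $p$, both with empty output $\varepsilon$;
- $*\to q$ if $(\rhd,q)\in\Upsilon(t)$, and $p\to q$ if $(p,q)\in\Upsilon(t)$, with output $\lambda(t,q)$;
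- from $p$ and $p^?$ to $p^?$ if $t$ avoids $p$, and to $p^!$ if $t$ drops $p$, with output $\lambda(p)$;
- $p^!\to p^!$, with output $\lambda(p)$.

Remove the edges that output a label without $\mathit{ok}$, and restrict the remaining labels to the propositions of $\varphi$.

A *move* on $w$ from $(i,x)$ to $(j,y)$ is a tracker path from $x$ to $y$ on $w_{i+1}\cdots w_j$ in which exactly the last edge outputs a label. A Kripke structure is *tracked* on $w$ if its states can be assigned such pairs so that there is a move from $(0,*)$ to the root and a move along every edge, each outputting the label of its target. We claim:
$$w\in V_\varphi\iff\text{some counterexample is tracked on }w.\tag{1}$$
For the forward direction, track the unfolding of the violating ok-part. For the converse, map states assigned $(i,p)$ to the flow state $(i,p)$, and states assigned $(i,p^?)$ or $(i,p^!)$ to $\bar p$. Every state lies on an infinite path, so every guess $p^?$ is correct: $p$ is avoided forever or until it is dropped. The map is thus a homomorphism into an ok-part, which violates $\varphi$ by universality.

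**The checker.** Put $r=4(3k+2)+1$. A *layered graph* has vertices $1,\dots,r$ in each layer $0,1,2,\dots$, and its edges lead from one layer to the next. Each edge outputs a label or $\varepsilon$. Vertex 1 of layer 0 is initial. Such a graph is an $\omega$-word over an alphabet that depends only on $\varphi$.

The graph describes a structure whose states are the reachable edges that output a label. One such edge is a successor of another if a possibly empty path of $\varepsilon$-edges connects them. Call the graph *good* if exactly one labeled edge is reached from the initial vertex by $\varepsilon$-edges, and the structure rooted there is a counterexample. Goodness is MSO-definable on the $\omega$-word. By (F3), a Büchi automaton $\mathcal G$ independent of $\mathcal N$ recognizes it.

The checker guesses a layered graph and a tracker state for each vertex, with $*$ at the initial vertex. It verifies that each edge is a tracker edge for the current letter, and it runs $\mathcal G$. It has at most $|\mathcal G|(3|P|+1)^r$ states. By (1), it accepts only words of $V_\varphi$. By Lemma 2 and (F3), it remains to show that it accepts every $w=uv^\omega\in V_\varphi$.

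**Equivalent paths.** Fix a nondeterministic parity automaton for the counterexample trees of degree at most $k+1$. For a nonempty word $z$ of labels, let $\mu(z)$ be the set of triples $(q,c,q')$ such that the automaton can pass from $q$ to $q'$ through non-branching nodes labeled $z$, with largest priority $c$. With $\mu(\varepsilon)$ a fresh identity, $\mu$ is a morphism into a finite monoid. Replacing any number of disjoint non-branching paths by paths of equal $\mu$-value preserves acceptance.

The *profile* of $v$ is the set of triples $(x,\mu(z),y)$ such that the tracker has a path from $x$ to $y$ on $v$ with output $z$. Profiles form a finite semigroup. Replacing $v$ by a power, we may assume that all positive powers of $v$ have the same profile.

**Bounding the width.** Take a counterexample tracked on $w$. By extending $u$, assume that its root is assigned a time less than $|u|$. A *position* is a time, where times from $|u|$ on are identified modulo $|v|$. Identify states that have the same label, position, and tracker state. The quotient $K$ is finite and is a counterexample by universality. Choose a finite counterexample $H\le K$ with $\beta(H)\le k$.

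Call a state of $H$ *key* if it is the root or has indegree or outdegree at least 2. At most $k$ states have outdegree at least 2, and at most $k+1$ have indegree at least 2. So there are at most $2k+2$ key states. Every cycle contains one, since all states are reachable. Thus $H$ consists of at most $3k+2$ *links*, which are paths between key states with no key state in their interior.

Each link is realized by a tracker path around the lasso $uv^\omega$. Set its last edge aside. If the rest contains several complete traversals of $v$, replace them by one traversal with the same end states and the same $\mu$-value. This is possible by the choice of $v$. The new path visits each position at most four times. The interior of each link keeps its $\mu$-value, so the resulting structure $H'$ is a counterexample.

Glue the new tracker paths at the key states, and add the initial move to the root. The resulting graph has at most $r$ vertices per position. Unrolled along $w$, it gives a layered graph whose structure is bisimilar to $H'$. This graph is good, so the checker accepts $w$.

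Finally, the product of the checker, the reachability graph, and a fixed automaton for $\alpha$ can be explored in logarithmic space. Büchi emptiness is in coNL = NL. ∎

### Shape of Counterexamples (Lemma 4)

Let $\mathcal U$ be the graph whose states are all trees up to isomorphism, each labeled like its root. There is an edge $\tau\to\tau'$ if $\tau'\le\sigma$ for the subtree $\sigma$ at some child of the root of $\tau$. We use two observations.

First, if $\tau'\le\tau$, then every successor of $\tau'$ is a successor of $\tau$.

Second, $\mathcal U,\tau\models\varphi$ iff $\tau\models\varphi$. Indeed, sending each node to its subtree is a homomorphism from $\tau$ to $(\mathcal U,\tau)$. In the other direction, a path $\tau=\tau_0\to\dots\to\tau_i$ can be mapped inductively to a node of $\tau$ whose subtree is $\ge\tau_i$. This is a homomorphism from the unfolding of $(\mathcal U,\tau)$ to $\tau$. Universality gives the equivalence.

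**Claim.** *For every state formula $\chi$ one can compute an $h$ such that each tree $\tau$ has an $h$-tree $\kappa\le\tau$, called a core, for which all $\tau'$ with $\kappa\le\tau'\le\tau$ agree on $\chi$ in $\mathcal U$.*

We use induction on $\chi$. For a proposition, take any branch of $\tau$. For a negation, keep the core. For a conjunction, glue the two cores at their roots. In general, gluing $l$ many $h$-trees gives an $l(h+1)$-tree.

Let $\chi=\mathbf E\theta$, and let $\chi_1,\dots,\chi_l$ be the maximal state subformulas of $\theta$. For each tree $\sigma$, gluing yields a common core $d(\sigma)$ for $\chi_1,\dots,\chi_l$. It is an $h'$-tree for an $h'$ independent of $\sigma$.

Suppose $\mathcal U,\tau\not\models\chi$. Take $\kappa=d(\tau)$, and let $\kappa\le\tau'\le\tau$. By the first observation, any path $\tau',\tau_1,\tau_2,\dots$ gives a path $\tau,\tau_1,\tau_2,\dots$. The two paths have the same values of all $\chi_j$, so $\mathcal U,\tau'\not\models\chi$.

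Suppose instead that a path $\tau=\tau_0,\tau_1,\dots$ satisfies $\theta$. Form $\kappa_i$ from the disjoint trees $d(\tau_i),d(\tau_{i+1}),\dots$ by adding a main edge from each root to the next. The former edges at these roots become side edges, so $\kappa_i$ is an $(h'+1)$-tree. Composing the homomorphisms along the path shows $d(\tau_i)\le\kappa_i\le\tau_i$. If $\kappa_0\le\tau'\le\tau$, then $\tau',\kappa_1,\kappa_2,\dots$ is a path of $\mathcal U$ with the same values of all $\chi_j$ as $\tau_0,\tau_1,\dots$. Hence $\kappa_0$ is a core, and the claim is proved.

Apply the claim to $\varphi$ and the unfolding of $K$. By the second observation, the core is a counterexample. ∎

### Thinning (Lemma 5)

Suppose there is no $n$-comb, and let $K$ be a finite counterexample. The $h$-tree counterexamples annotated with a homomorphism to $K$ form an MSO-definable set, which is nonempty by Lemma 4. By (F3), it contains the unfolding of a finite graph $G$.

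Choose one vertex on each cycle of main edges of $G$. Cut each spine before every visit to a chosen vertex, except at its first node. This divides the spine into segments $S_0,S_1,\dots$ of length at most $|G|$. The first nodes of $S_1,S_2,\dots$ have the same image in $K$.

For each level in turn, consider the family of all its segments that still have at least $n$ side edges. This family does not form a comb. We can therefore delete at least one side edge from each member and keep a counterexample. After at most $h|G|$ repetitions, the family is empty. Finitely many such steps give a counterexample $\tau\le K$ in which every segment has fewer than $n$ side edges.

Fix a nondeterministic parity automaton for the $h$-tree counterexamples. Its number $a$ of states does not depend on $K$. Take an accepting run on $\tau$, and consider one spine. Let $q_i$ be the state at the first node of $S_i$. For $i\ge1$, regard $S_i$ as an edge from $q_i$ to $q_{i+1}$, weighted by its largest priority.

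The largest weight that occurs infinitely often is even. Choose a tail of the spine that has no larger weight and in which every $q_i$ recurs. An edge of that weight and a simple return path within the tail form a cycle of at most $a$ segments. A simple path of at most $a$ segments leads from $q_1$ to this cycle. Together with $S_0$, copies of these segments form a lasso with fewer than $(2a+1)n$ side edges. Both the run and the map to $K$ are consistent at the junctions.

Replace the spine of the root by this lasso, and proceed recursively at the target of each of its side edges. The recursion has depth at most $h$ and yields a finite $H\le K$. Every infinite path of $H$ ends in one of the chosen cycles, so the inherited run is accepting. Thus $H$ is a counterexample, and
$$\beta(H)\le\sum_{i=1}^h\big((2a+1)n\big)^i .$$
This bound does not depend on $K$. ∎

### Size of Combs (Lemma 6)

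Encode a family of segments by marking first nodes and continuing nodes. Definition 2 is then MSO-definable, since it quantifies over sets of side edges. Let $\mathcal C$ be a nondeterministic parity automaton for combs, with $c$ states, and put $n_0=h(c+2)$. By (F3), the existence of an $n_0$-comb is decidable.

If one exists, then some $n_0$-comb, annotated with an accepting run of $\mathcal C$, is the unfolding of a finite graph. No vertex repeats within a segment, because the segment would otherwise be infinite. Refine the graph by storing the level in each vertex and, inside a segment, the first vertex of that segment. Segments are now traversals of disjoint paths that are entered only at their first vertices.

Each of these paths has at least $c+1$ vertices with side edges, not counting its first vertex. Two of them, say $x$ before $y$, carry the same state of $\mathcal C$. Replace the part from $x$ up to, but excluding, $y$ by $m$ consecutive copies. Their side edges lead to the old targets. Let tooth $i$ be a side edge of the $i$-th copy of $x$. Doing this on every path defines $C_m$, which has properties 1–3.

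The run remains locally consistent. Every infinite path eventually follows a spine, and each spine sees the same priorities infinitely often as before. So $\mathcal C$ accepts the unfolding of $C_m$, which is therefore an $m$-comb. ∎

### Encoding of Intersection (Lemma 7)

In our nets all places are initially marked, and every transition has all places as both preset and postset. Such a net is safe, has one reachable marking, and can fire every word. It remains to give the places and transits.

**Monitored structures.** A *monitor* is a deterministic automaton over $\Gamma\cup\{\#\}$ with a partial transition function. It *survives* on an infinite word if its run never blocks.

Let $G$ be a finite Kripke structure, possibly with parallel edges, divided into a *front* and a *back*. The front contains the root, each front state has a front successor, and no edge leads from the back to the front. Each edge from the front to the back carries a monitor.

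The places are the front states, the pairs of a back state and a monitor state, and a sink. Labels are taken from $G$, and $\mathit{ok}$ holds on all places but the sink. Every transition moves the flow along all edges of $G$. On entering the back, the flow starts the monitor of that edge. From then on it advances the monitor by each fired letter, and it moves to the sink for good if the monitor blocks. In addition, $\#$ starts a flow at the root.

At each root of the flow structure, the ok-part is bisimilar to the unfolding of $G$ with some edges to the back deleted. An edge is deleted exactly when its monitor does not survive on the rest of the word.

**Case 1: $\varphi$ is not universal.** Take $H$ and $K$ from Lemma 1. The front is a copy of $H$ and the back is a copy of $K$. For each $x\in H$, each edge $x\to y$ of $K$, and each $i\le m$, add an edge from $x$ in the front to $y$ in the back. Its monitor runs $D_i$ on the next complete block. It blocks if $D_i$ accepts and survives forever otherwise.

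On $(\#u)^\omega$ with $u$ common, all monitors block. The ok-part is then bisimilar to $H$, which gives (+). Under the hypothesis of (−), the $m$ parallel edges taken at any one time test the same block, so one of them survives. The ok-part is then bisimilar to $K$, which gives (−).

**Case 2: $\varphi$ has an $n_0$-comb.** Take $G=C_m$. The back consists of the states whose level exceeds that of the segments. The monitor of tooth $i$ runs $D_i$ on every later complete block, and it blocks at the first rejection. The other edges to the back carry a monitor that always survives.

On $(\#u)^\omega$ with $u$ common, the whole comb survives, which gives (+). Under the hypothesis of (−), some $D_i$ rejects infinitely many blocks. Every segment then loses tooth $i$, so the ok-part satisfies $\varphi$ by Definition 2.

In both cases the front has $O(m)$ states and the back has $O(1)$. The monitors have $O(\sum_i|D_i|)$ states in total. This gives the stated size. ∎

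### Theorem 1

Part 1 is Lemma 3. If $\varphi$ is not narrow, Lemma 5 shows that the hypothesis of Lemma 7 holds. We derive both lower bounds from that hypothesis.

**Complexity.** Take $\Gamma=\{0,1\}$. By (+) and (−), the specification $\Box\Diamond\mathit{tick}\to\mathbb A\,\hat\varphi$ fails iff a common word exists. PSPACE-completeness follows from (F4) and Lemma 2.

**Size.** Take $\Gamma=\{x_i,y_i\mid 1\le i\le m\}$. Let $D_i$ be a four-state automaton that rejects exactly the words containing both $x_i$ and $y_i$. Then $|\mathcal N|=\Theta(m)$. For $X\subseteq\{1,\dots,m\}$, let $a_X$ list the $x_i$ with $i\in X$, and let $b_X$ list the $y_i$ with $i\notin X$. The word $a_Xb_Y$ is common iff $X\subseteq Y$.

Consider a checker with $s$ states. A tuple $(q,f,q',g,q'')$ *serves* $X$ if there are paths from $q$ to $q'$ on $\#a_X$ and from $q'$ to $q''$ on $b_X$, where the bits $f$ and $g$ record whether these paths visit an accepting state. There are $4s^3$ tuples. If a tuple serves two different sets, we can name them $X$ and $Y$ so that $X\not\subseteq Y$. The tuple then also describes a path on $\#a_Xb_Y$, whose block is not common.

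Suppose $4s^3<2^m$. Then there is an $X$ such that every tuple serving $X$ also serves another set. By (+), the checker has an accepting run on $(\#a_Xb_X)^\omega$. Replace each block by a non-common block with the same tuple. The run stays accepting, which contradicts (−). Hence $s\ge2^{(m-2)/3}$.

**Decidability.** A universal formula without an $n_0$-comb is narrow by Lemma 5. One with an $n_0$-comb needs exponential checkers, so it is not narrow by Lemma 3. Thus $\varphi$ is narrow iff it is universal and has no $n_0$-comb. Lemmas 1 and 6 decide this. ∎

## C Proofs for Plain Instances

### Theorem 2

By Lemma 2 and (F4), it suffices to construct plain instances of polynomial size that satisfy (+) and (−) for $\Gamma=\{0,1\}$. The control is as in Lemma 7.

**The permission patterns.** The places are a start place, the states of all $D_i$, and a sink. Put $\nu(p)=\{\text{sink}\}$ and $\nu(\mathit{time})=\{\#\}$. Letters of $\Gamma$ advance the automata and keep the flow in the start place. Transition $\#$ starts a flow in the start place. It moves flow from the start place and from accepting states to the initial states of all $D_i$, and from rejecting states to the sink. The sink keeps its flow.

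On $(\#u)^\omega$ with $u$ common, no flow reaches the sink, and all three formulas fail. Under the hypothesis of (−), every state of every flow can reach the sink, and all three hold.

**Next-free ACTL\*.** Write $\neg\varphi$ in negation normal form, so that its only path quantifier is $\mathbf E$. A *weak homomorphism* preserves roots and labels and either maps an edge to an edge or collapses it to one state. Every infinite path must have infinitely many edges of the first kind. We have:
$$\text{if } H\not\models\varphi \text{ and } f:H\to K \text{ is a weak homomorphism, then } K\not\models\varphi.\tag{2}$$
Indeed, by induction, each state subformula of $\neg\varphi$ that is true at $x$ is true at $f(x)$. For $\mathbf E\theta$, the image of a witness path is a stuttered path of $K$, and $\theta$ is monotone in its state subformulas and invariant under stuttering.

Call an $h$-tree *soft* if each side child has the label of its parent. In a soft tree, a node satisfies every state subformula of $\neg\varphi$ that one of its side children satisfies. This follows from (F5), because adding children preserves existential formulas.

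For some $h$, every finite counterexample $K$ has a soft $h$-tree counterexample with a map to $K$ that preserves main edges and collapses side edges. We construct it by induction on the state subformulas of $\neg\varphi$.

- For a literal, take any path. For a disjunction, take the tree of a true disjunct.
- For a conjunction, attach the trees of both conjuncts as side children of the first node of any path.
- For $\mathbf E\theta$, take a witness path. At each node, attach as side children the trees of the maximal state subformulas of $\theta$ that are true there.

The proofs of Lemmas 5 and 6 apply to soft trees and these maps. Both notions are MSO-definable and are preserved by the deletions, lasso replacements, and repetitions used there.

Suppose that, for some $n$, there were no soft $n$-comb. The proof of Lemma 5 would give, for each $K$, a finite counterexample $H$ with boundedly many side edges. Contracting these edges gives $H'\le K$ with $\beta(H')\le\beta(H)$, and $H'$ is a counterexample by (2). So $\varphi$ would be narrow. Hence soft $n$-combs exist for all $n$, and the proof of Lemma 6 gives soft structures $C_m$.

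In the net, $\#$ starts a flow at the root of $C_m$. Flows advance along the edges of $C_m$ on $\#$ and stay on letters of $\Gamma$. Teeth are treated differently. If the source of tooth $i$ lies $e$ nodes before the last node of its segment, a flow taking the tooth proceeds as follows.

1. It waits for $e$ further occurrences of $\#$ and runs $D_i$ on the following block.
2. If $D_i$ accepts, it moves to the target of the tooth.
3. Otherwise, it moves to the source of the tooth in a second copy of $C_m$ that has no side edges.

All intermediate places carry the label of the source. The net has polynomial size, and all teeth of one traversal of a segment test the same block.

On $(\#u)^\omega$ with $u$ common, softness makes each flow tree a stuttered copy of the comb. So (F5) gives (+). Under the hypothesis of (−), each traversed segment has a rejected tooth. Map the waiting nodes of a rejected tooth to its source, and map its continuation along the spine. This extends to a weak homomorphism from the flow tree to the comb with the rejected teeth deleted. That tree satisfies $\varphi$, so the flow tree does too, by (2). ∎

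### Theorem 3

**Lower bound.** The places are $s_0,\dots,s_m$, $r_1,\dots,r_m$, $g$, and $z$, all initially marked. For $1\le i\le m$, the transits are
$$\Upsilon(e_0)=\{(\rhd,s_0)\},\quad\Upsilon(e_i)=\{(s_{i-1},s_i),(s_{i-1},r_i)\},\quad\Upsilon(x_i)=\{(r_i,g)\},\quad\Upsilon(y_i)=\{(r_i,z)\}.$$
The preset and postset of a transition both consist of the places in its transits. Put $\nu(c)=\{r_1,\dots,r_m\}$, $\nu(b)=\{z\}$, and $\nu(d)=\{s_m\}$.

Let $u_X$ be $e_0\cdots e_m$ followed by the $x_i$ with $i\notin X$. Let $v_Y$ consist of the $y_i$ with $i\in Y$, followed by $\iota^\omega$. On $u_Xv_Y$, the flow state in $s_{i-1}$ satisfies $\gamma^+$ iff $i\in X\cap Y$, and $\gamma^-$ iff $i\notin X\cap Y$. No other state of the flow satisfies $\gamma^+$. Hence $u_Xv_Y\in V_{\varphi_1}$ iff $|X\cap Y|\ne1$.

Each state $q$ of a checker defines the set of pairs $(X,Y)$ such that $u_X$ leads to $q$ and $v_Y$ is accepted from $q$. These sets satisfy the hypothesis of (F7) and cover all $3^m$ pairs of disjoint sets. So there are at least $(3/2)^m$ states.

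**Algorithm.** The formula $\neg\mathbf{EF}(\gamma^+\wedge\mathbf{EX}\,\mathbf{EF}\gamma^+)$ is narrow, since a lasso with two attached lassos refutes it. Check it first by Lemma 3. If it fails, so does the specification. Otherwise, on every firing sequence satisfying $\alpha$, each path from a root meets $\gamma^+$ at most once.

A *candidate* consists of:

- a firing sequence $uv^\omega$, with markings and an accepting run of the automaton for $\alpha$ that repeat with period $v$;
- a flow path $z_0,\dots,z_l$ from a root to a state satisfying $d$, in which only $z_l$ may be terminal and all non-terminal states are produced within $u$;
- for each $i<l$, a successor $z_i'$ of $z_i$ that satisfies $c$.

Call $i$ *bad* if all successors of $z_i'$ satisfy $b$. A bad $i$ makes $\gamma^+$ true at $z_i$, so each candidate has at most one bad index. By Lemma 2, a violation exists iff an ultimately periodic one exists. Hence the specification fails iff some candidate has no bad index.

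Encode a candidate as the finite word $uv$ with the start of $v$ marked. Annotate each letter with the marking, the automaton state, and the places of the chosen flow states it produces. If $z_l$ is terminal, flag the letter that produces $z_{l-1}$.

A deterministic automaton $\mathcal D$ of polynomial size recognizes these encodings. It stores the current marking and automaton state, their values at the start of $v$, the current place of the path, and a constant number of flags. For a terminal $z_l$, it checks that the place is avoided until it is dropped or the word ends. This suffices because a place that is avoided in the rest of $u$ and throughout $v$ is avoided forever.

A second automaton $\mathcal B$ simulates $\mathcal D$ and guesses an index $i$. It stores the place of $z_i'$ and verifies deterministically that $i$ is bad. If $z_i'$ is terminal, its label decides this. Otherwise, the next letter consuming the place decides it, or the absence of such a letter does.

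Since each candidate has at most one bad index, $\mathcal B$ is unambiguous. The specification holds iff $L(\mathcal D)\subseteq L(\mathcal B)$, which is decidable in polynomial time by (F6). ∎
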